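# The exact Kullback–Leibler contraction radius of Pólya tree posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Kullback–Leibler loss of a Pólya tree posterior to first order, constant included, at every density of finite entropy and in every dimension. The only condition on the level parameters is Kraft's condition, which is also necessary. We then compute the worst-case risk over Hölder densities that may vanish. On this class no Pólya tree with fixed parameters on the dyadic partition is minimax, and we find the best attainable exponent. For Lipschitz densities on an interval it is $(3-\sqrt5)/2$.

## 1 Introduction

Pólya trees (Lavine, 1992; Mauldin, Sudderth and Williams, 1992) build a random probability measure by dividing mass along nested partitions in independent Beta proportions. The posterior is obtained by adding cell counts to the Beta parameters, which has made them a standard prior for density estimation.

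Let $\mathbf X_n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $f_0$. Let $\theta$ be drawn from the posterior $\Pi(\cdot\mid\mathbf X_n)$, and put $K(f_0,\theta)=\int f_0\log(f_0/\theta)$. The posterior is **strongly consistent** in Kullback–Leibler divergence if $\Pi(K(f_0,\theta)>\eta\mid\mathbf X_n)\to0$ almost surely for every $\eta>0$. A sequence $\eta_n$ is a **contraction rate** if
$$\Pi\big(K(f_0,\theta)>M_n\eta_n\mid \mathbf X_n\big)\to0\quad\text{in probability, whenever }M_n\to\infty .$$
We call $K_n=\mathbb E[K(f_0,\theta)\mid\mathbf X_n]$ the posterior loss, and its mean $R_n=R_n(f_0)$ the **risk**.

Corrêa, Stern and Stern (2025), henceforth CSS, studied trees whose splits at level $l$ are $\mathrm{Beta}(a_l,a_l)$. Their main theorem has two parts. If $\sum l/a_l<\infty$, then $K_n\to0$ throughout the Kullback–Leibler support. If $f_0$ is $\alpha$-Hölder on $[0,1]$ and bounded away from zero, and $a_l=2^{2\alpha l}$, then $R_n=O(n^{-2\alpha/(2\alpha+1)})$.

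That theorem does not cover the customary choice $a_l=l^2$. It gives no rate for densities with zeros or in higher dimension, and it bounds the loss only from above. Our main result determines the loss itself. Precise statements are in Section 3.

**Theorem 1.** *The posterior is consistent in Kullback–Leibler divergence if and only if $\sum1/a_l<\infty$ and $f_0$ has finite entropy. In that case*
$$K(f_0,\theta)/\rho_n\to1$$
*under the posterior, for an explicit deterministic sequence $\rho_n=\rho_n(f_0)$. The convergence holds in mean, and also almost surely if $\log a_l=O(2^{l/3})$.*

Thus the posterior concentrates on a thin shell around $f_0$. No smoothness, positivity or boundedness of $f_0$ is needed. Our second result shows what happens when the lower bound on $f_0$ in CSS is dropped.

**Theorem 2.** *On $[0,1]^d$, the choice $a_l=2^{2\alpha l/d}$ has worst-case risk of order $n^{-2\alpha/(2\alpha+d)}$ over $\alpha$-Hölder densities with a fixed positive lower bound. Without the lower bound the order is $n^{-\alpha/(3\alpha+d)}$. On the larger class, the best exponent attainable by any fixed dyadic Pólya tree is*
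$$\kappa=\frac{\sqrt{1+4\alpha/d}-1}{\sqrt{1+4\alpha/d}+1},$$
*which is strictly smaller than the minimax exponent.*

Both results rest on a finite-sample theorem that allows arbitrary partitions and asymmetric parameters.

**Theorem 3.** *For every Pólya tree with parameters bounded away from zero, every density and every $n$, the risk equals an explicit shrinkage term plus an explicit variance term, up to constant factors. The variance of $K(f_0,\theta)$ is at most a constant times the risk times the variance term of the heaviest branch of the tree.*

Section 2 fixes notation. Section 3 states the results, compares them with earlier work and outlines the arguments. Section 4 concludes, and the appendices contain the full proofs.

## 2 Basic definitions

### 2.1 Pólya trees

We use the following notation.

- $(\mathcal X,\lambda)$ is a standard Borel probability space. Densities are taken with respect to $\lambda$.
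- $E$ is the set of finite binary strings, or nodes, including $\emptyset$. The level $l(\epsilon)$ is the length of $\epsilon$.
- $(B_\epsilon)_{\epsilon\in E}$ are cells that generate the $\sigma$-field. Here $B_\emptyset=\mathcal X$, and $B_{\epsilon0},B_{\epsilon1}$ partition $B_\epsilon$.
- $p_\epsilon=\int_{B_\epsilon}f_0\,d\lambda$ and $y_{\epsilon i}=p_{\epsilon i}/p_\epsilon$. The number of observations in $B_\epsilon$ is $N_\epsilon$.
- $\mathrm{kl}(y,u)=y\log\frac yu+(1-y)\log\frac{1-y}{1-u}$, and $\psi$ is the digamma function.
- $\mathbb E_0$ is expectation over the sample.

Sums over $i$ run over $\{0,1\}$. Sums over $\epsilon$ omit nodes with $p_\epsilon=0$.

A **Pólya tree** with positive parameters $(a_\epsilon)_{\epsilon\ne\emptyset}$ has independent splits $Y_{\epsilon0}=1-Y_{\epsilon1}\sim\mathrm{Beta}(a_{\epsilon0},a_{\epsilon1})$. It gives $B_{\epsilon_1\dots\epsilon_l}$ the mass $\prod_{j\le l}Y_{\epsilon_1\dots\epsilon_j}$. The posterior is the Pólya tree with parameters $a_\epsilon+N_\epsilon$. We write $s_\epsilon=a_{\epsilon0}+a_{\epsilon1}$.

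**Assumption 1** (Parameters bounded below). $a_*:=\inf_\epsilon a_\epsilon>0$.

**Assumption 2** (Canonical tree). $\lambda(B_\epsilon)=2^{-l(\epsilon)}$, and $a_\epsilon=a_{l(\epsilon)}$ depends only on the level.

**Assumption 3** (Kraft's condition). $\sum_{l\ge1}1/a_l<\infty$.

Assumptions 2 and 3 together imply Assumption 1. They also ensure that the random measure has the density $\theta(x)=\prod_{\epsilon\ne\emptyset:\,x\in B_\epsilon}2Y_\epsilon$ (Kraft, 1964).

Following CSS, we expand the loss over the nodes:
$$K(f_0,\theta)=\sum_\epsilon Z_\epsilon,\qquad Z_\epsilon=p_\epsilon\,\mathrm{kl}(y_{\epsilon0},Y_{\epsilon0})\ge0. \tag{1}$$
This identity needs no boundedness of $\theta$. By the chain rule, the sum over $l(\epsilon)<l$ is the divergence between the two measures restricted to the partition at level $l$. These divergences increase to the full divergence, because the partitions generate the $\sigma$-field. For a tree that does not sample densities, we take (1) as the definition of the loss.

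Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $a_*$.

**Lemma 1.** *Let $Y\sim\mathrm{Beta}(A_0,A_1)$ with $A_0,A_1\ge a_*$. Let $p_0,p_1\ge0$ with $p=p_0+p_1>0$, and let $Z=p\,\mathrm{kl}(p_0/p,Y)$. Then*
$$\mathbb EZ\ge c\sum_i\frac{p_i}{A_i},\qquad \operatorname{Var}Z\le C\max_i\frac{p_i}{A_i}\cdot\mathbb EZ .$$

### 2.2 Regularity conditions on $f_0$

Theorem 1 involves a single condition on $f_0$.

**Assumption 4** (Finite entropy). $H(f_0):=-\int f_0\log f_0\,d\lambda$ is finite.

In Theorem 2, $\lambda$ is Lebesgue measure on $[0,1]^d$. The partition is the **dyadic partition**, which halves the coordinates in cyclic order, starting with $B_0=\{x_1<1/2\}$. For $0<\alpha\le1$ and $m\ge0$, let $\mathcal H(\alpha,L,m)$ be the set of densities satisfying
$$f\ge m,\qquad |f(x)-f(x')|\le L\|x-x'\|_\infty^\alpha .$$
The value $m=0$ is allowed. We put $\sigma=\alpha/d$.

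## 3 Main results

Let $\omega(p,a)=p(2np+a)/\{2(np+a)^2\}$. To each node we attach three numbers, which depend on $n$:
$$b_\epsilon=p_\epsilon\,\mathrm{kl}\Big(y_{\epsilon0},\frac{np_{\epsilon0}+a_{\epsilon0}}{np_\epsilon+s_\epsilon}\Big),\qquad v_\epsilon=\sum_i\frac{p_{\epsilon i}}{np_{\epsilon i}+a_{\epsilon i}},\qquad w_\epsilon=\sum_i\omega(p_{\epsilon i},a_{\epsilon i})-\omega(p_\epsilon,s_\epsilon).$$
Since $0\le\omega(p,a)\le p/(np+a)$, we have $|w_\epsilon|\le v_\epsilon$. Define
$$S_n=\sum_\epsilon b_\epsilon,\qquad V_n=\sum_\epsilon v_\epsilon,\qquad U_n=\sup_{x\in\mathcal X}\sum_{\epsilon:\,x\in B_\epsilon}v_\epsilon,\qquad \rho_n=\sum_\epsilon(b_\epsilon+w_\epsilon).$$
We call $S_n$ the shrinkage term and $V_n$ the variance term. The radius $\rho_n$ is used only when both are finite.

**Theorem 1** (Exact contraction radius). *Let Assumptions 1 and 2 hold.*

*(a) Under Assumptions 3 and 4, $K_n\to0$ almost surely and in $L_1$. If either assumption fails, then $\Pi(K(f_0,\theta)=\infty\mid\mathbf X_n)=1$ for every $n$.*

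*(b) Under Assumptions 3 and 4, $R_n/\rho_n\to1$ and*
$$\mathbb E\Big[\Big(\frac{K(f_0,\theta)}{\rho_n}-1\Big)^2\,\Big|\,\mathbf X_n\Big]\to0\quad\text{in }L_1. \tag{2}$$

*(c) If in addition $\log a_l=O(2^{l/3})$, the convergence in (2) is also almost sure.*

Barron, Schervish and Wasserman (1999) proved Hellinger consistency for $a_l=8^l$, and Walker (2004) proved it for $a_l=l^{3+\delta}$. CSS reached $\sum l/a_l<\infty$ in the stronger Kullback–Leibler sense. Assumptions 3 and 4 were known to place $f_0$ in the Kullback–Leibler support (Ghosal and van der Vaart, 2017), which suffices for Hellinger consistency of the modified posteriors of Walker and Hjort (2001). Part (a) gives the exact threshold for Kullback–Leibler consistency of the posterior itself.

Watson, Nieto-Barajas and Holmes (2017) computed the prior mean and variance of $K(f_0,\theta)$ for finite trees centred at $f_0$. Concentration of a posterior loss around a deterministic radius is familiar in conjugate Gaussian models (Cox, 1993; Freedman, 1999). We know of no earlier result of that kind for Pólya trees.

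**Corollary 1.** *Under Assumptions 2–4, $\eta_n$ is a contraction rate at $f_0$ if and only if $\rho_n=O(\eta_n)$. As $n\to\infty$, with constants depending on $f_0$ and $a_*$,*
$$\rho_n\asymp\sum_{l\ge1}\frac1{n2^{-l}+a_l}+\sum_\epsilon\tilde b_\epsilon,\qquad \tilde b_\epsilon=\frac{a_{l(\epsilon)+1}^2\,(p_{\epsilon0}-p_{\epsilon1})^2}{p_\epsilon\,(np_\epsilon+2a_{l(\epsilon)+1})\,(n\min_ip_{\epsilon i}+a_{l(\epsilon)+1})}.$$

**Theorem 2** (Hölder densities that may vanish). *Use the dyadic partition of $[0,1]^d$, and let $0<\alpha\le1$ and $L\ge9$.*

*(a) Let $a_l=2^{\gamma l}$ with $\gamma>0$. Uniformly in $n\ge1$ and $0\le m\le1/2$,*
$$\sup_{f_0\in\mathcal H(\alpha,L,m)}R_n(f_0)\asymp n^{-\frac\gamma{1+\gamma}}+\min\Big\{n^{-\frac\sigma{1+\sigma+\gamma}},\ \frac1m(nm)^{-\frac{2\sigma}{1+\gamma}}\Big\}.$$
*The constants depend on $\alpha,d,L,\gamma$. The last entry of the minimum is infinite when $m=0$.*

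*(b) Let $\gamma_*>0$ solve $\gamma_*(1+\gamma_*)=\sigma$, and put $\kappa=\gamma_*/(1+\gamma_*)$. The tree with $a_l=2^{\gamma_*l}$ has risk $O(n^{-\kappa})$ uniformly over $\mathcal H(\alpha,L,0)$. Conversely, take any positive parameters $(a_\epsilon)$ not depending on $n$, and any positive sequence $\eta_n\to0$. Then some fixed $f_0\in\mathcal H(\alpha,L,0)$ satisfies*
$$\limsup_{n\to\infty}\frac{R_n(f_0)}{\eta_n\,n^{-\kappa}}=\infty .$$

*(c) There are canonical trees with parameters depending on $n$ whose risk is $O(n^{-\alpha/(\alpha+d)})$ uniformly over $\mathcal H(\alpha,L,0)$. Since $\kappa<\alpha/(\alpha+d)$, no fixed dyadic Pólya tree is minimax on this class.*

The rate of CSS is the upper bound in (a) for $d=1$, $\gamma=2\alpha$ and fixed $m>0$. A positive lower bound on $f_0$ is also assumed in the supremum-norm results of Castillo (2017), and in the adaptive results of Castillo and Mismer (2021) and Castillo and Randrianarisoa (2022). Birgé (1986) showed that removing such a bound changes the optimal Hellinger rates. Parts (b) and (c) exhibit a further polynomial loss, which is caused by the prior.

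**Theorem 3** (Risk and fluctuation bounds). *Let Assumption 1 hold, and let $f_0$ be any density.*

*(a) For every $n\ge0$, $\ c(S_n+V_n)\le R_n\le S_n+CV_n$.*

*(b) If $R_0<\infty$, then for every $n\ge2$,*
$$\mathbb E_0\,\mathbb E\big[(K(f_0,\theta)-R_n)^2\mid\mathbf X_n\big]\le CU_nR_n .$$

*(c) If $R_0<\infty$, every Kullback–Leibler neighbourhood of $f_0$ has positive prior mass, and $K_n\to0$ almost surely and in $L_1$. If $R_0=\infty$, then $K(f_0,\theta)=\infty$ almost surely under the prior and under every posterior.*

### 3.1 The risk and fluctuation bounds

The posterior mean of $Z_\epsilon$ is a combination of three digamma values. Expanding them around the expected counts gives $b_\epsilon+w_\epsilon$, with an error $O(v_\epsilon)$. This proves the upper bound in (a). Lemma 1 shows that the risk of a node is at least $cv_\epsilon$, so the error can be absorbed and the lower bound follows.

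For (b) we study the change in $K_n$ caused by one new observation. CSS found that this increment has nonpositive conditional mean, so that $K_n$ is a supermartingale. We bound its second moment. An observation changes the counts along one branch only, which is why $U_n$ appears in the bound.

### 3.2 The contraction radius

By Theorem 3, the loss is close to $R_n$ as soon as $U_n=o(V_n)$. In a canonical tree, the share of one node in the variance term of its level is at most twice the largest cell probability at the next level. Finite entropy makes that probability $O(1/l)$. This gives $U_n=O(\sqrt{V_n/n})$, which suffices because $nV_n\to\infty$.

**Example 1.** Let $a_l=\tau l^\delta$ with $\tau>0$ and $\delta>1$, on the dyadic partition of $[0,1]^d$. For every Hölder density, and for almost every sample sequence,
$$(\log_2n)^{\delta-1}K(f_0,\theta)\to\frac1{4\tau(\delta-1)}$$
in posterior probability. For Lavine's choice $a_l=l^2$, the loss is asymptotic to $1/(4\log_2n)$.

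The same estimates apply to the entropy estimator of CSS,
$$\hat H=-\frac1n\sum_{j\le n}\mathbb E[\log\theta(X_j)\mid\mathbf X_n].$$
They prove its consistency in probability when $a_l=2^{\beta l}$ with $\beta>2$ and $\sup_\epsilon y_\epsilon<1$. Neither restriction is needed.

**Corollary 2.** *Under Assumptions 2–4, $\mathbb E_0|\hat H-H(f_0)|\to0$.*

### 3.3 Densities that may vanish

A cell at level $l$ on which $f_0$ is near $u$ holds about $nu2^{-l}$ observations. The prior dominates its split when this count is below $s_\epsilon$. Controlling the variance at the uniform density requires large $s_\epsilon$ at most nodes. But a Hölder density of height $2^{-\sigma l}$ can put all the mass of a cell in one child, and a large $s_\epsilon$ then hides this from the posterior. The two costs balance when
$$\frac\gamma{1+\gamma}=\frac\sigma{1+\sigma+\gamma},$$
which is the equation for $\gamma_*$.

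For Lipschitz densities on $[0,1]$, the worst-case exponents are as follows.

| Class | Parameters | Exponent |
|---|---|---|
| bounded below | $a_l=4^l$ | $2/3$ |
| may vanish | $a_l=4^l$ | $1/4$ |
| may vanish | best fixed choice | $(3-\sqrt5)/2$ |
| may vanish | depending on $n$ | at least $1/2$ |

**Example 2.** One zero is enough to lose the rate $n^{-2/3}$. For $f_0(x)=2x$ and $a_l=4^l$, we have $\rho_n\asymp n^{-1/2}$.

## 4 Conclusion

For a canonical Pólya tree with parameters bounded below, the Kullback–Leibler loss is either infinite at every sample size or asymptotic to the explicit radius $\rho_n$. Finding the contraction rate at a given density therefore amounts to evaluating a deterministic series. On Hölder classes, the usual positivity assumption cannot be removed without losing minimaxity, however the fixed parameters are chosen.

Theorem 3 does not cover parameters that tend to zero, and we have not optimized the growth condition in Theorem 1(c). The obstruction in Theorem 2 concerns single trees on the dyadic partition and says nothing about mixtures of trees.

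## Appendix A. Proof of Lemma 1

We use the standard facts, valid for $x>0$,
$$\psi(x+1)=\psi(x)+\frac1x,\qquad \Big|\psi(x)-\log x+\frac1{2x}\Big|\le\frac1{12x^2},\qquad \frac1x\le\psi'(x)\le\frac1x+\frac1{x^2}.$$
Taylor's formula in $y$ gives
$$\Phi(y,u):=y\log\frac yu-y+u\ \ge\ \frac{(y-u)^2}{2\max(y,u)}. \tag{3}$$

Put $y_i=p_i/p$, $A_+=A_0+A_1$, $r_i=p_i/A_i$ and $r_+=p/A_+$. Then $r_+$ is a weighted mean of $r_0$ and $r_1$. Define
$$Q=\sum_iA_i(r_i-r_+)^2=\sum_i\frac{p_i^2}{A_i}-\frac{p^2}{A_+}.$$
The logarithmic moments of the Beta law give
$$\mathbb EZ=\sum_ip_i\log y_i-\sum_ip_i\psi(A_i)+p\,\psi(A_+), \tag{4}$$
$$\operatorname{Var}Z=\sum_ip_i^2\psi'(A_i)-p^2\psi'(A_+)\le Q+r_0^2+r_1^2. \tag{5}$$

*The mean.* Let $u_i=e^{\psi(A_i)-\psi(A_+)}$. Jensen's inequality gives $u_i<A_i/A_+$. By (4),
$$\mathbb EZ/p=\sum_i\Phi(y_i,u_i)+(1-u_0-u_1).$$
The function $\varphi(x)=x-e^{\psi(x)}$ is positive and continuous, and tends to $1/2$ at infinity. We have
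$$e^{\psi(A_+)}(1-u_0-u_1)=\varphi(A_0)+\varphi(A_1)-\varphi(A_0+A_1).$$
The right side extends continuously to the compact set $[a_*,\infty]^2$. It is positive at finite points because $u_0+u_1<1$. When one argument is infinite, it equals $\varphi$ of the other, which is again positive. It is therefore at least $c$. Since $e^{\psi(A_+)}<A_+$, we get $1-u_0-u_1\ge c/A_+$.

By (3), either $y_i\le2u_i$ or $y_i\le8\Phi(y_i,u_i)$. Hence
$$\sum_i\frac{y_i}{A_i}\le\frac4{A_+}+\frac8{a_*}\sum_i\Phi(y_i,u_i)\le \frac{C\,\mathbb EZ}p .$$

*The variance.* Let $t_i=A_i/A_+$ and $M=\max_iy_i/t_i=\max_ir_i/r_+\ge1$. By (3),
$$\mathrm{kl}(y_0,t_0)\ge\frac1{2M}\sum_i\frac{(y_i-t_i)^2}{t_i}=\frac{Q}{2Mpr_+}.$$
That is,
$$Q\le2\max_ir_i\cdot p\,\mathrm{kl}(y_0,A_0/A_+). \tag{6}$$
By convexity, $p\,\mathrm{kl}(y_0,A_0/A_+)\le\mathbb EZ$. The bound on the mean gives $r_0^2+r_1^2\le C\max_ir_i\cdot\mathbb EZ$. Inserting both in (5) finishes the proof. ∎

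## Appendix B. Proof of Theorem 3

The proof uses three propositions, on a single count, a single node and a single new observation.

**Proposition 1.** *Let $N\sim\mathrm{Bin}(n,p)$, $a\ge a_*$, $A=N+a$ and $\bar A=np+a$. Then*
$$\mathbb EA^{-2}\le C\bar A^{-2},\qquad \mathbb E(A^{-1}-\bar A^{-1})^2\le C\bar A^{-3},\qquad 0\le\mathbb EA^{-1}-\bar A^{-1}\le C\bar A^{-2},$$
$$\big|\,p\{\log\bar A-\mathbb E\psi(A)\}-\omega(p,a)\big|\le C\frac p{\bar A}\big(p+\bar A^{-1/2}\big).$$

*Proof.* Let $\xi=A/\bar A-1$. For each fixed $k$, Bernstein's inequality gives $\mathbb E|N-np|^k\le C_k(1+np)^{k/2}$. Chernoff's bound gives $\Pr(A<\bar A/2)\le e^{-\bar A/8}$, and $A\ge a_*$ always. Hence, for $k\le6$,
$$\mathbb E|\xi|^k\le C\bar A^{-k/2},\qquad\mathbb E(1+\xi)^{-k}\le C .$$
The first three claims follow from these bounds, the Cauchy–Schwarz inequality and the identity $(1+\xi)^{-1}=1-\xi+\xi^2/(1+\xi)$.

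Next, $|\log(1+\xi)-\xi+\xi^2/2|\le|\xi|^3\{1+(1+\xi)^{-1}\}$. Together with the expansion of $\psi$, this yields
$$\log\bar A-\mathbb E\psi(A)=\frac1{2\bar A}+\frac{np(1-p)}{2\bar A^2}+O(\bar A^{-3/2}).$$
Multiply by $p$ and use $np^3/\bar A^2\le p^2/\bar A$. ∎

At a fixed node we drop the index $\epsilon$ and use the notation of Appendix A, with $A_i=a_{\epsilon i}+N_{\epsilon i}$. A bar means that the counts are replaced by their expectations. Thus
$$v=\bar r_0+\bar r_1,\qquad \max(\bar r_0,\bar r_1,\bar r_+)\le\min(v,1/n),\qquad v\le\min(U_n,2/n). \tag{7}$$
Let $R_{n,\epsilon}=\mathbb E_0\mathbb E[Z_\epsilon\mid\mathbf X_n]$, so that $R_n=\sum_\epsilon R_{n,\epsilon}$.

**Proposition 2.** *At every node,*
$$|R_{n,\epsilon}-b-w|\le Cv\big(p+\max_ia_{\epsilon i}^{-1/2}\big), \tag{8}$$
$$\bar Q\le2vb,\qquad\mathbb E_0(Q+r_0^2+r_1^2)\le Cv(b+v). \tag{9}$$
*As functions of $n$, both $b$ and $v$ are nonincreasing and tend to zero. For $n\ge2$, $b(n-1)\le4b(n)$ and $v(n-1)\le2v(n)$.*

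*Proof.* We have $b=\sum_ip_i\log y_i-\sum_ip_i\log\bar A_i+p\log\bar A_+$. Subtract this from the expectation of (4), and apply Proposition 1 to $A_0$, $A_1$ and $A_+$. This gives (8).

By (6) and (7), $\bar Q\le2b\min(v,1/n)$. Proposition 1 gives $\mathbb E_0Q\le\bar Q+Cv^2$ and $\mathbb E_0r_i^2\le Cv^2$. This proves (9).

Treating $n$ as a real variable, we find $db/dn=-\bar Q\in[-2b/n,0]$. So $b$ is nonincreasing and $n^2b$ is nondecreasing. The remaining claims are immediate from the definitions. ∎

*Proof of Theorem 3(a).* By (8), $|R_{n,\epsilon}-b|\le Cv$. By Lemma 1 and Jensen's inequality, $R_{n,\epsilon}\ge c\,\mathbb E_0(r_0+r_1)\ge cv$. It follows that $b+v\le CR_{n,\epsilon}$. Sum over the nodes. ∎

Suppose that $X_{n+1}$ falls in $B_{\epsilon i}$. By (4) and the recursion for $\psi$, the posterior mean of $Z_\epsilon$ changes by $-d_{\epsilon i}$, where $d_{\epsilon i}=r_i-r_+$ is computed from $\mathbf X_n$. Since $|d_{\epsilon0}|+|d_{\epsilon1}|=|r_0-r_1|$,
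$$\sum_{\epsilon,i}|d_{\epsilon i}|\le V_0. \tag{10}$$

**Proposition 3.** *Let $R_0<\infty$ and $\Delta_n=K_{n+1}-K_n$. Then $|\Delta_n|\le V_0<\infty$ and $\mathbb E_0[\Delta_n\mid\mathbf X_n]=-\sum_\epsilon Q_\epsilon\le0$. For $n\ge1$,*
$$0\le R_n-R_{n+1}\le\frac{CR_n}n,\qquad\mathbb E_0\Delta_n^2\le\frac{CU_nR_n}n .$$

*Proof.* We have $\Delta_n=-\sum_{\epsilon,i}d_{\epsilon i}\mathbf 1\{X_{n+1}\in B_{\epsilon i}\}$. The first claim follows from (10) and part (a). The second follows from $\sum_ip_i(r_i-r_+)=Q$; this is the supermartingale identity of CSS. Summing (9) and using $v\le2/n$ bounds $R_n-R_{n+1}$.

Let $e_{\epsilon i}=(\mathbb E_0d_{\epsilon i}^2)^{1/2}$. By Proposition 1,
$$e_{\epsilon i}\le|\bar r_i-\bar r_+|+Cp_i\bar A_i^{-3/2}+Cp\bar A_+^{-3/2}.$$
Using $p_i=\bar r_i\bar A_i$, then (7) and (9), we obtain
$$\sum_ip_ie_{\epsilon i}^2\le C\big(\max_i\bar r_i\cdot\bar Q+\bar r_0^3+\bar r_1^3+\bar r_+^3\big)\le\frac Cn\,v(b+v).$$
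Condition on $X_{n+1}=x$. Apply Minkowski's inequality, and then the Cauchy–Schwarz inequality along the branch of $x$ with weights $v_\epsilon$:
$$\mathbb E_0\Delta_n^2\le\int\Big(\sum_{\epsilon,i:\,x\in B_{\epsilon i}}e_{\epsilon i}\Big)^2f_0(x)\,d\lambda(x)\le U_n\sum_{\epsilon,i}\frac{p_{\epsilon i}e_{\epsilon i}^2}{v_\epsilon}\le\frac{CU_n(S_n+V_n)}n .$$
Part (a) completes the proof. ∎

*Proof of Theorem 3(b).* We use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). It states that a square-integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$, whenever $F_j$ does not depend on the $j$th variable.

Since $K_n$ is symmetric in the observations, Propositions 2 and 3 give
$$\mathbb E_0(K_n-R_n)^2\le n\,\mathbb E_0\Delta_{n-1}^2\le CU_{n-1}R_{n-1}\le CU_nR_n .$$
The $Z_\epsilon$ are independent under the posterior. Hence (5), (7) and (9) give
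$$\mathbb E_0\operatorname{Var}\big(K(f_0,\theta)\mid\mathbf X_n\big)\le C\sum_\epsilon v_\epsilon(b_\epsilon+v_\epsilon)\le CU_nR_n .$$
Add the two bounds. ∎

*Proof of Theorem 3(c).* Let $R_0<\infty$. Then $S_0+V_0<\infty$, so $S_n+V_n\to0$ by Proposition 2 and dominated convergence. Thus $K_n$ is a nonnegative supermartingale whose mean tends to zero, and it tends to zero almost surely.

Given $\eta>0$, choose a finite set of nodes outside which the prior means of the $Z_\epsilon$ sum to less than $\eta/4$. The sum of the $Z_\epsilon$ outside this set is below $\eta/2$ with probability at least $1/2$. The sum inside is independent of it, and is below $\eta/2$ with positive probability because Beta laws have full support. This proves the support claim.

Now let $R_0=\infty$. We first show that $K_n=\infty$ for every sample. If $V_0=\infty$, Lemma 1 gives $K_n\ge cV_0/(1+n/a_*)=\infty$. If $V_0<\infty$, then (10) gives $K_n\ge K_0-nV_0=\infty$.

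Under the prior or any posterior, a finite partial sum $T$ of (1) satisfies $\operatorname{Var}T\le C\,\mathbb ET$, by Lemma 1 and $r_i\le1/a_*$. Chebyshev's inequality gives $\Pr(T\le\mathbb ET/2)\le C/\mathbb ET$. Since $\mathbb ET$ can be made arbitrarily large, the series diverges almost surely. ∎

## Appendix C. Proof of Theorem 1

In this appendix constants may also depend on $f_0$ and on the sequence $(a_l)$. Write
$$V_n=\sum_{l\ge1}V_{n,l},\qquad V_{n,l}=\sum_{l(\epsilon)=l}\frac{p_\epsilon}{np_\epsilon+a_l},\qquad \pi_l=\max_{l(\epsilon)=l}p_\epsilon .$$

**Proposition 4.** *Let Assumptions 2–4 hold.*

1. *$c/(n2^{-l}+a_l)\le V_{n,l}\le1/(n2^{-l}+a_l)$.*
2. *$nV_n\to\infty$. If $\log a_l=O(2^{l/3})$, then $nV_n\ge c(\log n)^3$ for large $n$.*
3. *$\pi_l\le C/l$, and $U_n/R_n\le C(nV_n)^{-1/2}$ for large $n$.*
4. *$\tilde b_\epsilon/2\le b_\epsilon\le2\tilde b_\epsilon$.*

*Proof.* (1) The upper bound follows from the concavity of $p\mapsto p/(np+a_l)$. The cells at level $l$ with $p_\epsilon\ge2^{-l-1}$ have total probability at least $1/2$. By absolute continuity, their union has $\lambda$-measure at least $c$, uniformly in $l$. So there are at least $c2^l$ of them, and each contributes at least $2^{-l-1}/(n2^{-l}+a_l)$.

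(2) By item 1, $nV_n\ge c2^l$ whenever $a_l2^l\le n$. This condition eventually holds for each fixed $l$. Under the growth assumption it holds for all $l$ with $2^{l/3}\le c'\log n$, if $c'$ is small enough.

(3) For a cell at level $l$, data processing gives
$$-H(f_0)\ge\mathrm{kl}(p_\epsilon,2^{-l})\ge(lp_\epsilon-1)\log2 .$$
Hence $\pi_l\le C/l$. Next, $V_{n,l}\ge1/(n\pi_l+a_l)$. A node at level $l-1$ therefore satisfies
$$v_\epsilon\le\frac{2\pi_l}{n\pi_l+a_l}\le2\pi_lV_{n,l}.$$
Using $v_\epsilon\le2/n$ on the first $J$ levels, we get $U_n\le2J/n+CV_n/J$ for every $J\ge1$. Take $J=\lceil\sqrt{nV_n}\,\rceil$ and use $R_n\ge cV_n$.

(4) Let $q=\min_ip_{\epsilon i}$, $a=a_{l(\epsilon)+1}$, $y=q/p_\epsilon$ and $\bar y=(nq+a)/(np_\epsilon+2a)$. Then $y\le\bar y\le1/2$, and direct computation gives $p_\epsilon(\bar y-y)^2/\bar y=\tilde b_\epsilon$. By (3) and the chi-square bound on $\mathrm{kl}$,
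$$\frac{(\bar y-y)^2}{2\bar y}\le\mathrm{kl}(y,\bar y)\le\frac{(\bar y-y)^2}{\bar y(1-\bar y)}\le\frac{2(\bar y-y)^2}{\bar y}.\qquad∎$$

*Proof of Theorem 1.* (a) For a canonical tree, $S_0=-H(f_0)$ and $V_0=\sum_l1/a_l$. Apply Theorem 3(a) and (c).

(b) Summing (8), we have for each $J$
$$|R_n-\rho_n|\le C\frac{2^J}n+C\Big(\pi_J+\sup_{l>J}a_l^{-1/2}\Big)V_n .$$
Divide by $R_n\ge cV_n$. Let $n\to\infty$ and then $J\to\infty$. Since $nV_n\to\infty$ and $a_l\to\infty$, this gives $\rho_n/R_n\to1$. Theorem 3(b) and Proposition 4 now yield (2).

(c) Fix a small $\eta>0$ and put $n_j=\lceil(1+\eta)^j\rceil$. Define
$$M_n=K_n-\sum_{t<n}\mathbb E_0[\Delta_t\mid\mathbf X_t],\qquad M_j^*=\max_{n_j\le n\le n_{j+1}}|M_n-M_{n_j}|,\qquad r_n^*=\sup_{\epsilon\ne\emptyset}\frac{p_\epsilon}{a_\epsilon+N_\epsilon}.$$
The process $M_n$ is a martingale, and $U_nR_n$ is nonincreasing. Doob's inequality and Proposition 3 give $\mathbb E_0(M_j^*)^2\le CU_{n_j}R_{n_j}$. Bounding the supremum by a sum, (9) gives $\mathbb E_0(r_n^*)^2\le CU_nR_n$. Together with Theorem 3(b) and Proposition 4,
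$$\frac{\mathbb E_0\big[(K_{n_j}-R_{n_j})^2+(M_j^*)^2+(r^*_{n_j})^2\big]}{R_{n_j}^2}\le C\frac{U_{n_j}}{R_{n_j}}=O(j^{-3/2}).$$
The right side is summable. Hence $K_{n_j}-R_{n_j}$, $M_j^*$ and $r^*_{n_j}$ are all $o(R_{n_j})$ almost surely.

Let $n_j\le n\le n_{j+1}$. Since $K_n-M_n$ is nonincreasing,
$$K_{n_{j+1}}-2M_j^*\le K_n\le K_{n_j}+M_j^* .$$
For large $j$, Proposition 3 gives $(1-C\eta)R_{n_j}\le R_n\le R_{n_j}$, with $C$ independent of $\eta$. Thus $\limsup_n|K_n/R_n-1|\le C\eta$ almost surely. Letting $\eta\downarrow0$ along a sequence shows that $K_n/R_n\to1$ almost surely.

Finally, $r_n^*$ is nonincreasing, so $r_n^*=o(R_n)$ almost surely. By Lemma 1,
$$\operatorname{Var}\big(K(f_0,\theta)\mid\mathbf X_n\big)\le Cr_n^*K_n=o(R_n^2)\quad\text{almost surely}.$$
Since $R_n/\rho_n\to1$, this proves (c). ∎

*Proof of Corollary 1.* By (2), $\rho_n$ is a contraction rate, and hence so is any $\eta_n$ with $\rho_n=O(\eta_n)$. If $\rho_n/\eta_n$ is unbounded, choose $M_n\to\infty$ with $M_n\eta_n\le\rho_n/2$ along a subsequence. Then (2) shows that $\eta_n$ is not a contraction rate. The order of $\rho_n$ follows from Theorem 3(a) and Proposition 4. ∎

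*Proof of Corollary 2.* For fixed $n$ and $x$, the terms of the series $\log\theta(x)=\sum\log(2Y_\epsilon)$ are independent under the posterior. Their means and variances are $O(1/a_l)$, so the series converges in $L_2$. Therefore
$$g_n(x):=\mathbb E[\log\theta(x)\mid\mathbf X_n]=\sum_{\epsilon,i:\,x\in B_{\epsilon i}}\{\log2+\psi(a_{\epsilon i}+N_{\epsilon i})-\psi(s_\epsilon+N_\epsilon)\}.$$
With counts taken from $\mathbf X_{n-1}$, the recursion for $\psi$ gives
$$0\le g_n(X_n)-g_{n-1}(X_n)\le\sum_{\epsilon,i}\frac{\mathbf 1\{X_n\in B_{\epsilon i}\}}{a_{\epsilon i}+N_{\epsilon i}} .$$
By Proposition 1, the right side has mean at most $CV_{n-1}$.

Since $\int f_0\log_+(\theta/f_0)\le\int(\theta-f_0)_+$, Pinsker's inequality gives
$$\int f_0|\log(f_0/\theta)|\le K(f_0,\theta)+\sqrt{2K(f_0,\theta)}.$$
By exchangeability and Jensen's inequality,
$$\mathbb E_0\Big|\hat H+\frac1n\sum_{j\le n}\log f_0(X_j)\Big|\le\mathbb E_0|g_n(X_n)-\log f_0(X_n)|\le CV_{n-1}+R_{n-1}+\sqrt{2R_{n-1}}\to0 .$$
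The law of large numbers in $L_1$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

Constants here depend on $\alpha,d,L,\gamma$. We need an upper bound on the shrinkage term, lower bounds at a single node, and a family of test densities.

**Proposition 5.** *For a canonical dyadic tree and $f_0\in\mathcal H(\alpha,L,m)$, put $z_l=a_{l+1}2^l/n$. Then*
$$S_n\le2\sum_{l\ge0}\min(L2^{-\sigma l},z_l). \tag{11}$$
*If $m>0$, then also*
$$S_n\le\frac{2L^2}m\sum_{l\ge0}2^{-2\sigma l}\min(1,2z_l/m)^2. \tag{12}$$

*Proof.* For a node at level $l$, let $u=2^lp_\epsilon$, $u'=2^l\min_ip_{\epsilon i}$ and $D=2^l|p_{\epsilon0}-p_{\epsilon1}|$. The number $D$ is half the difference between the averages of $f_0$ on the two children. The cell has diameter at most $2\cdot2^{-l/d}$, so $D\le\min(u,L2^{-\sigma l})$. Also $u\ge m$ and $u'\ge m/2$.

Item 4 of Proposition 4, whose proof uses only Assumption 2, gives
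$$2^lb_\epsilon\le2D\cdot\frac Du\cdot\frac{z_l}{u+2z_l}\cdot\frac{z_l}{u'+z_l}.$$
The right side is at most $2\min(D,z_l)$. It is also at most $2(D^2/m)\min(1,2z_l/m)^2$. Sum over the nodes. ∎

**Proposition 6.** *For any positive parameters and either child $i$,*
$$R_{n,\epsilon}\ge\frac{p_\epsilon}{2(np_\epsilon+s_\epsilon+1)}\quad\text{if }y_{\epsilon0}=\tfrac12, \tag{13}$$
$$R_{n,\epsilon}\ge\frac{p_\epsilon}2\Big(y_{\epsilon i}-\frac{a_{\epsilon i}}{s_\epsilon}\Big)^2\quad\text{if }np_\epsilon\le s_\epsilon. \tag{14}$$

*Proof.* Pinsker's inequality gives $Z_\epsilon\ge2p_\epsilon(Y_{\epsilon i}-y_{\epsilon i})^2$. If $t$ is the posterior mean of $Y_{\epsilon i}$, then
$$\mathbb E\big[(Y_{\epsilon i}-\tfrac12)^2\mid\mathbf X_n\big]=(t-\tfrac12)^2+\frac{t(1-t)}{N_\epsilon+s_\epsilon+1}\ge\frac1{4(N_\epsilon+s_\epsilon+1)}.$$
Jensen's inequality yields (13).

Conditioning on $N_\epsilon$ shows that
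$$\mathbb E_0t-y_{\epsilon i}=\Big(\frac{a_{\epsilon i}}{s_\epsilon}-y_{\epsilon i}\Big)\,\mathbb E_0\frac{s_\epsilon}{N_\epsilon+s_\epsilon}.$$
The last expectation is at least $s_\epsilon/(np_\epsilon+s_\epsilon)\ge1/2$. Since $R_{n,\epsilon}\ge2p_\epsilon(\mathbb E_0t-y_{\epsilon i})^2$, (14) follows. ∎

**Proposition 7.** *There are numbers $h_l\in[c2^{-\sigma l},2^{-\sigma l}]$ with the following property. Let $0\le m\le1/2$. Select any family of disjoint cells inside $B_0$, and mark one child of each. Then some $f_0\in\mathcal H(\alpha,9,m)$ gives, in every selected cell of level $l$, mass $m2^{-l-1}$ to the unmarked child and mass $m2^{-l-1}+2^{-l}h_l$ to the marked child.*

*Proof.* Let $O$ be the union of the interiors of the marked children, and let $\zeta(x)=\operatorname{dist}_\infty(x,\mathbb R^d\setminus O)^\alpha$. Then $\zeta$ is $\alpha$-Hölder with constant $1$, and $\int\zeta\le1/2$. The function $g(x)=8(x_1-\frac12)_+$ is a density that vanishes on $B_0$ and has Hölder constant at most $8$. Take
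$$f_0=m+\zeta+\Big(1-m-\int\zeta\Big)g .$$

Define $h_l$ as $2^l$ times the integral of $\zeta$ over a marked child at level $l+1$. On that child, $\zeta$ is the $\alpha$th power of the distance to its boundary. The shortest side of the child lies between $2^{-l/d}/2$ and $2^{-l/d}$. So $\zeta\le2^{-\sigma l}$ on the child, and $\zeta\ge2^{-\sigma l}/8$ on the concentric box with halved sides. This gives the bounds on $h_l$. ∎

*Proof of Theorem 2.* (a) Put
$$u_n=n^{-\sigma/(1+\sigma+\gamma)},\qquad F(u)=u^{-1}(nu)^{-2\sigma/(1+\gamma)},\qquad \bar m=\max(m,u_n).$$
The function $F$ is decreasing and $F(u_n)=u_n$. So the minimum in the statement equals $F(\bar m)$.

For the upper bound, concavity gives $V_n\le\sum_l(n2^{-l}+2^{\gamma l})^{-1}\le Cn^{-\gamma/(1+\gamma)}$. Splitting (11) where $2^{(1+\sigma+\gamma)l}=n$ gives $S_n\le Cu_n$. Splitting (12) where $2^{(1+\gamma)l}=nm$ gives $S_n\le CF(m)$. In the latter sum the terms decay geometrically on both sides of the splitting point, because $0<\sigma<1+\gamma$. Now apply Theorem 3(a).

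For the lower bound, the uniform density has $V_n=\sum_l(n2^{-l}+2^{\gamma l})^{-1}\ge cn^{-\gamma/(1+\gamma)}$. By Theorem 3(a), this accounts for the first term.

Next let $l\ge1$ be the least integer with $2^{(1+\gamma)l}\ge n\bar m$. Since $n\bar m\ge1$,
$$c(n\bar m)^{-\sigma/(1+\gamma)}\le h_l\le(nu_n)^{-\sigma/(1+\gamma)}=u_n\le\bar m .$$
Apply Proposition 7 to all $2^{l-1}$ cells of level $l$ in $B_0$. Each has
$$p_\epsilon=2^{-l}(m+h_l),\qquad np_\epsilon\le2\cdot2^{\gamma l}\le s_\epsilon,\qquad |y_{\epsilon0}-\tfrac12|=\frac{h_l}{2(m+h_l)}.$$
Summing (14) gives $R_n\ge h_l^2/\{16(m+h_l)\}\ge cF(\bar m)$.

(b) Write $\gamma=\gamma_*$. Then $\kappa=\gamma/(1+\gamma)=\sigma/(1+\sigma+\gamma)$, so the upper bound follows from (a).

For the converse, we are done if the uniform density has the required property. Otherwise its risk is $O(\eta_nn^{-\kappa})=o(n^{-\kappa})$.

Call a node at level $l$ *light* if $s_\epsilon<2^{\gamma l}$. At $n=\lceil2^{(1+\gamma)l}\rceil$, the risk at the uniform density is $o(2^{-\gamma l})$. By (13), each light node at level $l$ contributes at least $2^{-(1+\gamma)l}/8$ to it. So level $l$ has only $o(2^l)$ light nodes.

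Fix disjoint cells $G_1,G_2,\dots$ inside $B_0$. Choose increasing levels $l_j$, each exceeding the level of $G_j$, and put $n_j=\lfloor2^{(1+\sigma+\gamma)l_j}\rfloor$. Take $l_j$ so large that

- at least half of the cells of level $l_j$ in $G_j$ are not light, and
- $\eta_{n_j}\le\lambda(G_j)/j$.

For every $j$, select the cells of level $l_j$ in $G_j$ that are not light. In each, mark a child with $a_{\epsilon i}/s_\epsilon\le1/2$. Let $f_0$ be the density given by Proposition 7 with $m=0$.

A selected cell in $G_j$ has $y_{\epsilon i}=1$ for its marked child. It also has $n_jp_\epsilon=n_j2^{-l_j}h_{l_j}\le2^{\gamma l_j}\le s_\epsilon$. By (14), it contributes at least $p_\epsilon/8$ to $R_{n_j}$. Hence
$$R_{n_j}(f_0)\ge\frac{\lambda(G_j)h_{l_j}}{16}\ge c\,j\,\eta_{n_j}n_j^{-\kappa},$$
which proves the claim.

(c) Let $J=\lceil(\log_2n)/(1+\sigma)\rceil$. Take $a_l=1$ for $l\le J$ and $a_l=n2^l$ for $l>J$. Then $V_n\le C2^J/n$, and (11) gives $S_n\le C(2^J/n+2^{-\sigma J})$. All parameters are at least $1$, so the constant in Theorem 3(a) does not depend on $n$. Thus $R_n\le Cn^{-\sigma/(1+\sigma)}$. Finally, $\gamma_*<\sigma$ implies $\kappa<\sigma/(1+\sigma)=\alpha/(\alpha+d)$. ∎

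*Verification of Example 1.* Splitting (11) at $2^l=\sqrt n$ shows that $S_n$ is bounded by a negative power of $n$, up to a constant. Let $J=\lceil\log_2n\rceil$. The nodes with $l(\epsilon)<J$ satisfy
$$\sum|w_\epsilon|\le\sum_{l\le J}\min(2^l/n,1/a_l)=O(J^{-\delta}\log J),$$
as one sees by splitting at $l=J-\delta\log_2J$.

At the remaining nodes, $np_\epsilon\le\|f_0\|_\infty$. Hence $w_\epsilon=(1+o(1))\,p_\epsilon/(4a_{l(\epsilon)+1})$ uniformly over them. It follows that
$$\rho_n\sim\sum_{l>J}\frac1{4a_l}\sim\frac{J^{1-\delta}}{4\tau(\delta-1)},$$
and Theorem 1(c) applies. ∎

*Verification of Example 2.* The $k$th cell from the left at level $l$ has
$$p_\epsilon=(2k-1)4^{-l},\qquad |p_{\epsilon0}-p_{\epsilon1}|=4^{-l}/2,\qquad \min_ip_{\epsilon i}\ge p_\epsilon/4 .$$
Thus $\tilde b_\epsilon\asymp k^{-1}4^{-l}\min\{1,16^l/(nk)\}^2$. For each $k$, the sum over $l$ is at most $Cn^{-1/2}k^{-3/2}$, and for $k=1$ it is at least $cn^{-1/2}$. Since $V_n=O(n^{-2/3})$, Corollary 1 gives the claim. ∎
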